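# $\mathcal L_2$ State Estimation from Fast Sporadic Measurements: For Single-Output Linear Plants, the Price of Fixed Gains Is Proportional to the Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrante, Gouaisbaut, Sanfelice and Tarbouriech gave matrix inequalities that trade the $\mathcal L_2$ gain of an observer against the longest time $T_2$ between measurements. We determine how far this trade-off can be improved for detectable linear plants that are controllable from the disturbance, when $T_2$ is below a plant-dependent threshold. Suppose that there is one output, of relative degree $r$, and that the sampling intervals may vary by a factor of two. Then, at equal gain, linear observers with fixed gains can enlarge $T_2$ by at most an absolute constant, whatever their order. Unrestricted observers can enlarge it by a factor of order $r$, and no more. The upper bound of order $r$ extends to several outputs, with a constant depending only on their number. For a chain of $r$ integrators the results hold for every $T_2$, and fixed gains multiply the optimal output-estimation gain by $(\Theta(r))^r$.

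## I. Introduction

### A. Background

Many observers for sporadic measurements use gains that are computed offline. Examples are the output predictor of [2] and the sample-and-hold scheme of [3]. Ferrante et al. [1] unified these two through a designable intersample injection. Their conditions reduce to linear matrix inequalities (LMIs) once a scalar is fixed, and produce a trade-off curve between the $\mathcal L_2$ gain and the longest sampling interval $T_2$. Later work studied further predictor dynamics [4] and reset maps [5]. These conditions are sufficient, and do not say how much a better certificate or observer could gain.

Other observers compute their gains online from the sampling history [6], as sampled-data $\mathcal H_\infty$ filters do [7]. For random packet losses, constant and time-varying gains are compared in [8].

Results on the best achievable performance concern other settings. Oishi [9] characterizes when optimal sampled-data performance converges to its continuous-time value. Mirkin [10] treats intermittent sampling when the sampler is itself a design variable, and [11] treats state feedback. We know of no earlier result that locates the curve of [1] relative to the best possible one.

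### B. Contribution

We compare the best gain $\gamma_{\rm lmi}$ certified in [1], the best gain $\gamma_{\rm fix}$ of fixed-gain linear observers of any order, and the best gain $\gamma_{\rm all}$ of arbitrary causal observers.

Consider a detectable single-output linear plant, controllable from the disturbance and of relative degree $r$. Let $T_2$ be below an explicit threshold, and allow intervals as short as $T_2/2$. We prove that one nondecreasing function $\Gamma$, defined without any sampling, governs all three curves:

$$\Gamma(T_2/c)\le\gamma_{\rm all}(T_2)\le\Gamma(cT_2),$$

$$\Gamma(rT_2/c)\le\gamma_{\rm fix}(T_2)\le\gamma_{\rm lmi}(T_2)\le\Gamma(crT_2).$$

Throughout, $c=500$. This constant is not optimized. It acts only on the time axis, so the bounds remain informative when the gains have a positive limit as $T_2\to0$.

The lower bounds start from the indistinguishability principle of optimal recovery [12]. The factor $r$ comes from a random sampling sequence, built backward in time, that hides a trajectory on average from every fixed-gain observer. The upper bounds rest on derivative estimates in which $r$ replaces the order of the plant.

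Section II states the problem. Sections III and IV give the lower and upper bounds, and Section V combines them. Section VI contains two examples. Two technical lemmas are in the Appendix.

**Notation:** The symbol $|\cdot|$ denotes the Euclidean or spectral norm, and $\mathrm i$ the imaginary unit. The norm of $\mathcal L_2(-\infty,0)$ is $\|\cdot\|$; a subscript indicates another interval. Constants denoted by $\kappa$ may depend on the problem data.

### C. Preliminaries on Linear-Quadratic Theory

Let $(A,N)$ be controllable. Denote by $\mathcal T$ the space of square-integrable solutions $\zeta=(z,w)$ of $\dot z=Az+Nw$ on $(-\infty,0]$. They satisfy $z(t)\to0$ as $t\to-\infty$. A quadratic functional on $\mathcal T$ is *coercive* if it dominates a positive multiple of $\|z\|^2+\|w\|^2$.

A quadratic integral inequality on $\mathcal T$ implies its frequency-domain version. To see this, test it on the real and imaginary parts of exponentials $e^{st}$ and let $\operatorname{Re}s\downarrow0$. The frequency condition of [13] therefore gives the following.

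**Fact 1.** *Let $S=S^{\sf T}$, and let $Q=\int_{-\infty}^0(|w|^2+z^{\sf T}Sz)$ be coercive. Then $A^{\sf T}X+XA+XNN^{\sf T}X=S$ has a symmetric solution for which all eigenvalues of $\bar A=A+NN^{\sf T}X$ have positive real part.*

Let $a$ and $\chi$ be the characteristic polynomials of $A$ and $\bar A$. The Riccati equation yields the standard identities

$$Q=z(0)^{\sf T}Xz(0)+\|w-N^{\sf T}Xz\|^2,\qquad \chi(s)\chi(-s)=a(s)a(-s)\det\Phi(s),\tag{1}$$

where $\Phi(s)=I+N^{\sf T}(-sI-A^{\sf T})^{-1}S(sI-A)^{-1}N$.

**Fact 2.** *If a quadratic form $q(z,w)$ has a coercive integral, then $2z^{\sf T}P(Az+Nw)\le q(z,w)$ for some $P>0$ and all $z,w$.*

Indeed, let $x^{\sf T}Px$ be the least value of the integral subject to $z(0)=x$. It is positive definite because $|z(0)|^2\le2\|z\|\|\dot z\|$. The inequality follows by concatenating trajectories.

## II. Problem Statement and Outline of the Solution

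### A. System Description

Consider the plant

$$\dot z=Az+Nw,\qquad y=Cz,$$

with $z\in\mathbb R^n$, $y\in\mathbb R^{n_y}$ and performance output $C_p(z-\hat z)$. As in [1], the output is measured at times satisfying

$$0\le t_1\le T_2,\qquad 0<T_1\le t_{k+1}-t_k\le T_2.\tag{2}$$

When $T_2$ varies, we keep $T_1/T_2$ fixed. The following assumption holds throughout.

**Assumption 1.** The pair $(A,N)$ is controllable, $(A,C)$ is detectable, $C$ has full row rank, and $C_p\ne0$.

**Definition 1.** An *observer* is any rule that produces a measurable estimate $\hat z(t)$ from $t$ and the data $\{(t_k,y(t_k)):t_k\le t\}$. It *achieves* $\gamma$ if, for some $\alpha$,

$$\|C_p(z-\hat z)\|_{[0,t]}\le\alpha|z(0)|+\gamma\|w\|_{[0,t]}\tag{3}$$

for all $t$, $z(0)$, $w$ and all sequences (2). It has *fixed gains* if

$$\hat z(t)=\sum_{t_k\le t}K\big(t;\{t_j:t_k\le t_j\le t\}\big)\,y(t_k)$$

for some function $K$.

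Thus "fixed gains" means that the weight of a sample does not depend on earlier sampling times. The class contains every observer

$$\dot x=Fx,\qquad x^+=Mx+Jy,\qquad \hat z=Dx,\qquad x(0)=0,$$

of any order. Let $\gamma_{\rm all}(T_2)$ and $\gamma_{\rm fix}(T_2)$ be the infima of the gains achieved by all observers and by fixed-gain observers.

The observer of [1] is

$$\dot{\hat z}=A\hat z+L\theta,\qquad\dot\theta=H\theta,\qquad\theta^+=y-C\hat z.$$

Put $\varepsilon=z-\hat z$ and $\tilde\theta=C\varepsilon-\theta$. For linear plants and decay parameter $\lambda_t=0$, the conditions of [1, Theorem 2] ask for $P_1,P_2>0$, $\delta>0$, $L$ and $H$ such that

$$\begin{aligned}\mathcal M_\tau={}&2\varepsilon^{\sf T}P_1(A\varepsilon+Nw-L\theta)+|C_p\varepsilon|^2-\gamma^2|w|^2\\&+e^{\delta\tau}\tilde\theta^{\sf T}P_2\big(2C(A\varepsilon+Nw)-2(CL+H)\theta-\delta\tilde\theta\big)\le0\end{aligned}\tag{4}$$

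for $\tau\in\{0,T_2\}$ and all $(\varepsilon,\tilde\theta,w)$. Let $\gamma_{\rm lmi}(T_2)$ be the infimum of the feasible $\gamma$. The Lyapunov argument of [1] gives $\gamma_{\rm all}\le\gamma_{\rm fix}\le\gamma_{\rm lmi}$.

**Problem 1.** Determine by what factors $T_2$ must be rescaled to reverse these two inequalities.

**Remark 1.** The conditions of [1] for $(A,H,\lambda_t)$ coincide with those for $(A+\lambda_tI,H+\lambda_tI,0)$. Multiplying all signals by $e^{\lambda_tt}$ preserves both classes of observers. Our results therefore cover a prescribed convergence speed, provided that $A+\lambda_tI$ replaces $A$ throughout and the norms in (3) carry the weight $e^{\lambda_tt}$. This weighted gain is what the conditions certify.

### B. Outline of the Proposed Solution

Every comparison passes through the inequality

$$\|C_pz\|^2\le\gamma^2\big(\|w\|^2+\|Wy\|^2\big)\qquad\forall\zeta\in\mathcal T.\tag{5}$$

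We show that an observer achieving $\gamma$ forces (5) for a suitable weight $W$. Conversely, (5) yields a design.

Let $G(s)=C(sI-A)^{-1}N$ and $G_p(s)=C_p(sI-A)^{-1}N$. Let $r\le n$ be the least integer for which $[CN\ \cdots\ CA^{r-1}N]$ has full row rank. For $n_y=1$ this is the relative degree, and we set $g=|CA^{r-1}N|$.

Write $M_ps^{-r_p}$ for the leading term of $G_p$ at infinity. Fix $\omega_0$, larger than the spectral radius of $A$, such that for all complex $|s|\ge\omega_0$,

$$|s^{r_p}G_p(s)-M_p|\le\tfrac12|M_p|,\qquad |s^rG(s)-CA^{r-1}N|\le\tfrac12g.\tag{6}$$

The second condition is imposed only if $n_y=1$. Every sufficiently large $\omega_0$ qualifies.

For $n_y=1$, let $\Gamma(T)$ be the least $\gamma$ for which (5) holds with $W=1/(gT^r)$. The function $\Gamma$ is nondecreasing. It is finite because detectability gives

$$\|z\|\le\kappa(\|w\|+\|y\|)\qquad\forall\zeta\in\mathcal T.\tag{7}$$

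One can read $\Gamma(T)$ as the optimal continuous-time $\mathcal H_\infty$ filtering level [14] with measurement noise scaled by $gT^r$. The proofs do not use this interpretation.

## III. Lower Bounds

### A. Arbitrary Observers

The first bound uses two interlaced periodic sequences.

**Proposition 1.** *Let $\Omega=4\pi/T_2\ge2\omega_0$, and let $m_1<\dots<m_d$ be positive integers. Suppose that, with $\nu_l=\omega+m_l\Omega$,*

$$\sum_{l=1}^dWG(\mathrm i\nu_l)G(\mathrm i\nu_l)^*W^{\sf T}\ge I\qquad\text{for }|\omega|\le\Omega/2.\tag{8}$$

*If some observer achieves $\gamma$, then (5) holds.*

*Proof.* First let $\zeta\in\mathcal T$ have an output that vanishes on a grid of period $T_2$. Start the observer at time $-t_0$ and sample on this grid. It receives the same data as on the zero trajectory, so (3) forces $C_p\hat z=0$ almost everywhere. Letting $t_0\to\infty$ in (3) gives

$$\|C_pz\|^2\le\gamma^2\|w\|^2.\tag{9}$$

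Next, put $h=T_2/2$ and let $(d_k)$ be a real square-summable sequence. Write $Wd_k=\int\varphi(\omega)e^{\mathrm i\omega kh}d\omega$, with integration over $|\omega|\le\Omega/2$. By (8), the least-norm solution of $\sum_lWG(\mathrm i\nu_l)u_l=\varphi$ has $\sum_l|u_l|^2\le|\varphi|^2$. The input

$$w_\xi(t)=\operatorname{Re}\sum_l\int u_l(\omega)e^{\mathrm i\nu_lt}d\omega$$

defines a square-integrable trajectory $\xi$ on $\mathbb R$ with output $d_k$ at time $kh$. Parseval's identity gives $\|w_\xi\|_{\mathbb R}^2\le h\sum_k|Wd_k|^2$.

Now take any $\zeta\in\mathcal T$ and $\tau\in[0,h)$. Choose $d_k=(-1)^ky(kh-\tau)$ for $k\le0$ and $d_k=0$ otherwise, and shift $\xi$ to the grid $kh-\tau$. The output of $\zeta-\xi$ vanishes at the even points, and that of $\zeta+\xi$ at the odd points. Adding their inequalities (9) yields

$$\|C_pz\|^2\le\gamma^2\Big(\|w\|^2+h\sum_{k\le0}|Wy(kh-\tau)|^2\Big).$$

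Averaging over $\tau$ proves (5). ∎

For $n_y=1$, take $d=m_1=1$. Then $\nu_1<19/T_2$, so (6) gives (8) with $W=2(19/T_2)^r/g$. Hence

$$\gamma_{\rm all}(T_2)\ge\Gamma\big(2^{-1/r}T_2/19\big)\qquad\text{if }T_2\omega_0\le2\pi.\tag{10}$$

### B. Fixed-Gain Observers

**Proposition 2.** *Let $n_y=1$, $T_1\le T_2/2$ and $rT_2\omega_0\le2$. Then $\gamma_{\rm fix}(T_2)\ge\Gamma(rT_2/c)$.*

*Proof.* For $r\le25$ this follows from (10), because $19r2^{1/r}\le19(r+1)<c$. Let $r\ge26$, and put

$$h=T_2/2,\qquad\lambda=\frac1{rh},\qquad W=\frac1g\Big(\frac{250}{rh}\Big)^r.$$

We must prove (5) for every $\gamma$ achieved with fixed gains.

Lemma 2 in the Appendix provides $\xi_j=(z_j,w_j)\in\mathcal T$, $j=1,2$, with $|z_j(t)|\le\kappa e^{\lambda t}$, whose outputs satisfy $y_j(-kh)=\delta_{jk}$ for $k=1,2$, and

$$\sum_{j=1}^2\Big(\|w_j\|^2+hW^2\sum_{k\ge3}y_j(-kh)^2\Big)\le\tfrac14hW^2.\tag{11}$$

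*Construction.* Fix $\zeta\in\mathcal T$ and independent uniform signs $\sigma_1,\sigma_2,\dots$. Set $\zeta^0=\zeta$ and $s_0=0$. Given $\zeta^i$ and $s_i$, let

$$p_i=y^i(s_i-h),\qquad q_i=y^i(s_i-2h),\qquad \xi^i=(-p_i\xi_1+q_i\xi_2)(\cdot-s_i).$$

Continue $\xi^i$ after $s_i$ with zero input. Define

$$\zeta^{i+1}=\zeta^i+\sigma_{i+1}\xi^i,\qquad s_{i+1}=\begin{cases}s_i-h,&\sigma_{i+1}=1,\\ s_i-2h,&\sigma_{i+1}=-1.\end{cases}$$

The trajectories $\zeta^i$ form a martingale, and $y^i(s_i)=0$ for every $i\ge1$.

*Energy.* Let

$$\mathcal E_i=\|w^i\|^2+hW^2\Big(\tfrac13p_i^2+\sum_{k\ge2}y^i(s_i-kh)^2\Big).$$

Write $Y_k$ and $Z_k$ for the outputs of $\zeta^i$ and $\xi^i$ at $s_i-kh$. If $\sigma_{i+1}=1$, the bracket in $\mathcal E_{i+1}$ equals $\frac43q_i^2+\sum_{k\ge3}(Y_k+Z_k)^2$. Otherwise it is at most $\sum_{k\ge3}(Y_k-Z_k)^2$. Averaging over the sign, and using (11) with the Cauchy–Schwarz inequality, gives

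$$\mathbb E[\mathcal E_{i+1}\mid\sigma_1,\dots,\sigma_i]\le\mathcal E_i-\big(\tfrac13-\tfrac14\big)hW^2(p_i^2+q_i^2).$$

Thus $\mathcal E_i$ is a supermartingale, and $\sum_i\mathbb E(p_i^2+q_i^2)<\infty$.

*The mean estimate vanishes.* Let $t_0$ be a large odd multiple of $h/2$. Let $m$ be the first index with $s_m<-t_0$, which is a bounded stopping time. Run the observer from time $-t_0$ along $\zeta^m$. Sample at $s_{m-1},\dots,s_0$, and with period $h$ afterward. Measured from $-t_0$, this sequence satisfies (2).

Fix $t<0$ and $i\ge1$. The event $\{i<m\}$ and the time $s_i$ are determined by $\sigma_1,\dots,\sigma_i$. Since the gains are fixed, so is the weight of $y^m(s_i)$ in $\hat z(t)$. On that event, the conditional mean of $y^m(s_i)$ is $y^i(s_i)=0$. Hence $\mathbb E\hat z(t)=0$, whereas $\mathbb Ez^m(t)=z(t)$. Averaging (3) gives

$$\|C_pz\|_{[-t_0,0]}\le\alpha\,\mathbb E|z^m(-t_0)|+\gamma\sqrt{\mathcal E_0}.$$

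*Passage to the limit.* By orthogonality of martingale increments,

$$\mathbb E|z^m(-t_0)|^2\le|z(-t_0)|^2+2\kappa^2\,\mathbb E\sum_{i<m}(p_i^2+q_i^2)e^{-2\lambda(t_0+s_i)}.$$

The construction does not depend on $t_0$, and each exponential in the sum is at most one. Dominated convergence shows that the right side tends to zero as $t_0\to\infty$. Therefore $\|C_pz\|^2\le\gamma^2\mathcal E_0$.

Finally, continue $\zeta$ with zero input up to a time $\tau\in[0,h)$, and apply this bound to the shifted trajectory. We obtain

$$\|C_pz\|^2\le\gamma^2\Big(\|w\|^2+hW^2\sum_{k\ge1}y(\tau-kh)^2\Big).$$

Averaging over $\tau$ proves (5). ∎

## IV. Observer Design

### A. Construction of the Storage Functions

The next lemma shows that doubling the output term in (5) pays for derivatives of the output, at an arbitrarily small cost in gain.

**Lemma 1.** *Let $b\ge n\omega_0/r$. Let $W$ be invertible, and suppose that the rows of $\bar G=WG$ satisfy*

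$$|\bar G_i(s)|\le\tfrac32(b/|s|)^{r_i}\qquad\text{for }|s|\ge\omega_0,\tag{12}$$

*with integers $1\le r_i\le r$. Suppose that (5) holds with some gain smaller than $\gamma$. Take $k=1$ and $\mu_k=26n_yrb$, or, if $n_y=1$ and $r_1=r$, take $k=r$ and $\mu_k=(140b)^r$. Then there are $P>0$ and $\rho>0$ such that, for all $z,w$,*

$$2z^{\sf T}P(Az+Nw)\le|w|^2+2|v|^2-\frac{|C_pz|^2}{\gamma^2}-\frac{|v^{(k)}|^2}{2\mu_k^2}-\rho(|z|^2+|w|^2),\tag{13}$$

*where $v=WCz$ and $v^{(k)}=WCA^{k-1}(Az+Nw)$.*

*Proof.* Let $Q=\|w\|^2+2\|v\|^2-\gamma^{-2}\|C_pz\|^2$. By (5) and (7), $Q$ is coercive and $Q\ge\|v\|^2$. Along trajectories, $v^{(k)}$ is the $k$th derivative of $v$. By Fact 2, it suffices to prove

$$\|v^{(k)}\|\le\mu_k\sqrt Q\qquad\text{on }\mathcal T.\tag{14}$$

Put $\bar G_p=G_p/\gamma$ and $\beta=12\sqrt{n_y}\,b$. On the imaginary axis, (5) gives $\bar G_p^*\bar G_p\le I+\bar G^*\bar G$. In particular $|\bar G_p(\mathrm ib)|\le2\sqrt{n_y}$. Since $b\ge\omega_0$, (6) then gives $|\bar G_p(s)|\le6\sqrt{n_y}\,b/|s|$ for $|s|\ge b$. Together with (12), this yields

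$$|\bar G_p(s)|\le\frac12,\qquad|\bar G(s)|\le\frac{\beta}{8|s|}\qquad\text{for }|s|\ge\beta.\tag{15}$$

Apply Fact 1 to $Q$. Split $\zeta=\zeta_0+\zeta_1$, where $z_1=e^{\bar At}z(0)$ and $w_1=N^{\sf T}Xz_1$. By (1), $Q(\zeta)=Q(\zeta_0)+Q(\zeta_1)$.

*The part $\zeta_0$.* Since $z_0(0)=0$, we may extend $\zeta_0$ by zero and use Plancherel's theorem. For $|\omega|\le\beta$, the integrand of $Q$ is at least $|\hat v_0|^2$. For $|\omega|\ge\beta$ it is at least $\frac34|\hat w_0|^2$, while (12) and (15) give $|\omega/\beta|^k|\hat v_0|\le|\hat w_0|/8$. Thus

$$\|v_0^{(k)}\|\le\beta^k\sqrt{Q(\zeta_0)}.\tag{16}$$

*The eigenvalues of $\bar A$.* Here

$$\Phi(s)=I+2\bar G(-s)^{\sf T}\bar G(s)-\bar G_p(-s)^{\sf T}\bar G_p(s).$$

By (15), $|\Phi(s)-I|<1$ for $|s|\ge\beta$. Hence (1) places all roots of $\chi$ in $|s|<\beta$.

Let $\Sigma$ be the sum of their real parts. We claim that $\Sigma\le5n_yrb$. For each row and real $\omega\neq0$,

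$$|a(\mathrm i\omega)|^2\big(1+2|\bar G_i(\mathrm i\omega)|^2\big)\le(\omega^2+4\omega_0^2)^n(1+9b^2/\omega^2)^r.\tag{17}$$

For $|\omega|\ge\omega_0$, this follows from (12) and $|a(\mathrm i\omega)|^2\le(\omega^2+\omega_0^2)^n$, obtained by pairing conjugate roots. For $|\omega|\le\omega_0$, apply the maximum principle to the polynomial vector $(a,\sqrt2\,a\bar G_i)$ on $|s|\le\omega_0$.

On the imaginary axis, $0\le\Phi\le I+2\bar G^*\bar G$. Therefore (1) and Hadamard's inequality give

$$|\chi|^2|a|^{2(n_y-1)}\le\prod_{i=1}^{n_y}|a|^2(1+2|\bar G_i|^2).$$

For a real monic polynomial $f$ of degree $n$, the integral $\frac1{2\pi}\int_{\mathbb R}\log(|f(\mathrm i\omega)|^2/\omega^{2n})\,d\omega$ equals the sum of the absolute real parts of its roots. Divide the last inequality by $\omega^{2nn_y}$, take logarithms, and integrate using (17). The contribution of $a$ on the left is nonnegative, so

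$$\Sigma\le n_y(2n\omega_0+3rb)\le5n_yrb.$$

*The part $\zeta_1$.* Each component of $v_1$ solves $\chi(d/dt)f=0$. Lemma 3 in the Appendix gives $\|\dot v_1\|\le22n_yrb\|v_1\|$. For $n_y=1$ it also gives

$$\|v_1^{(r)}\|\le(24e^{5/3}b)^r\|v_1\|\le(128b)^r\|v_1\|.$$

Moreover $\|v_1\|^2\le Q(\zeta_1)$. Combining these bounds with (16) proves (14), since $12^2+22^2<26^2$ and $12^r+128^r\le140^r$. ∎

### B. LMI-Based Design

**Proposition 3.** *Under the hypotheses of Lemma 1, let $T_2\le1/(148n_yrb)$. Then (4) is strictly feasible with $H=-CL$.*

*Proof.* Take $P$ from (13) with $k=1$, and put $\mu=\sqrt2\mu_1$. Choose

$$P_1=\gamma^2P,\quad P_2=\frac{\gamma^2}{\mu}W^{\sf T}W,\quad L=2P^{-1}C^{\sf T}W^{\sf T}W,\quad H=-CL,\quad\delta=4\mu.$$

Then $\delta T_2\le1$, so $\phi=e^{\delta\tau}\in[1,3]$. Write $v=WC\varepsilon$, $u=WC(A\varepsilon+Nw)$ and $\eta=W\tilde\theta$. Substituting (13) into (4) gives

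$$\begin{aligned}\gamma^{-2}\mathcal M_\tau+\rho(|\varepsilon|^2+|w|^2)&\le\big(4v^{\sf T}\eta-2|v|^2\big)+\Big(\frac{2\phi}{\mu}\eta^{\sf T}u-\frac{|u|^2}{\mu^2}\Big)-4\phi|\eta|^2\\&\le(2+\phi^2-4\phi)|\eta|^2\le-|\eta|^2.\end{aligned}$$

Hence $\mathcal M_\tau$ is negative definite. ∎

### C. Design with Online Gains

We now use a Riccati filter with jumps of the kind studied in [7]. The point is that it exists for intervals of order $1/b$, rather than $1/(rb)$.

**Proposition 4.** *Let $n_y=1$, $b\ge n\omega_0/r$, $\gamma>\Gamma(1/b)$ and $T_2\le1/(cb)$. Then a finite-dimensional observer with bounded gains achieves $\gamma$. Its estimation error is uniformly exponentially stable when $w=0$.*

*Proof.* Take $W=b^r/g$, and take $P,\rho$ from (13) with $k=r$.

Given a trajectory on $[0,t]$, extend $v$ to negative times by its Taylor polynomial of degree $r-1$ at zero. The coefficients depend only on $z(0)$. Add the fictitious nodes $t_1-jT_2$, $1\le j\le r$, to the sampling times.

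For $s\in[0,t]$, let $x_1>\dots>x_r$ be the latest nodes not exceeding $s$, so that $s-x_j\le jT_2$. Let $\pi_s$ be the polynomial of degree less than $r$ that interpolates $v$ at these nodes. By Rolle's theorem, $(v-\pi_s)^{(r-1)}$ has a zero in $[x_r,s]$, and so is bounded there by $\int_{x_r}^s|v^{(r)}|$. The Lagrange remainder at $x_1,\dots,x_{r-1}$ gives

$$|v(s)-\pi_s(s)|\le T_2^{r-1}\int_{s-rT_2}^s|v^{(r)}|.\tag{18}$$

The interpolation weights are bounded because the nodes are $T_1$-separated. Young's inequality therefore gives a constant $\kappa>0$, independent of $t$ and of the sequence, such that

$$2\|v\|_{[0,t]}^2\le4r^2T_2^{2r}\|v^{(r)}\|_{[0,t]}^2+\kappa|z(0)|^2+\kappa\sum_{t_k\le t}v(t_k)^2.$$

Since $8r^2\le(500/140)^{2r}$, we have $4r^2T_2^{2r}\le\frac12(140b)^{-2r}$. Put $R=\gamma^{-2}C_p^{\sf T}C_p+\rho I$. Integrating (13) now yields

$$z(t)^{\sf T}Pz(t)\le J_t:=z(0)^{\sf T}(P+\kappa I)z(0)+\int_0^t(|w|^2-z^{\sf T}Rz)+\kappa\sum_{t_k\le t}v(t_k)^2.\tag{19}$$

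Start from $\Pi(0)=P+\kappa I$ and $\hat z(0)=0$, and define

$$\begin{aligned}\dot\Pi&=-A^{\sf T}\Pi-\Pi A-\Pi NN^{\sf T}\Pi-R,&\quad\Pi^+&=\Pi+\kappa W^2C^{\sf T}C,\\\dot{\hat z}&=A\hat z,&\hat z^+&=\hat z+\kappa W^2(\Pi^+)^{-1}C^{\sf T}(y-C\hat z).\end{aligned}$$

As long as $\Pi$ exists, completion of squares gives

$$J_t=z(t)^{\sf T}\Pi(t)z(t)+\|w-N^{\sf T}\Pi z\|_{[0,t]}^2.$$

Thus $x^{\sf T}\Pi(t)x$ is the minimum of $J_t$ subject to $z(t)=x$, and (19) implies $\Pi\ge P$. To bound $\Pi$ uniformly from above, use $w=0$ if $t\le1$. Otherwise stay at rest until $t-1$ and then steer to $x$. In either case at most $1+1/T_1$ samples contribute. Hence $\Pi$ exists for all time, and the gains are bounded.

Let $V=\varepsilon^{\sf T}\Pi\varepsilon$. During flows, $\dot V\le|w|^2-\varepsilon^{\sf T}R\varepsilon$. At jumps, $\varepsilon^+=(\Pi^+)^{-1}\Pi\varepsilon$ and $\Pi^+\ge\Pi$, so $V^+\le V$. These inequalities give (3) and exponential stability. ∎

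## V. Comparison of the Trade-off Curves

**Theorem 1.** *Let Assumption 1 hold, with $n_y=1$, $T_1\le T_2/2$ and $T_2\le1/(cn\omega_0)$, where $c=500$. Then:*

1. $\Gamma(T_2/c)\le\gamma_{\rm all}(T_2)\le\Gamma(cT_2)$;
2. $\Gamma(rT_2/c)\le\gamma_{\rm fix}(T_2)\le\gamma_{\rm lmi}(T_2)\le\Gamma(crT_2)$.

*Consequently, whenever all arguments are at most $1/(cn\omega_0)$,*

$$\gamma_{\rm lmi}\Big(\frac T{c^2}\Big)\le\gamma_{\rm fix}(T),\qquad\gamma_{\rm lmi}\Big(\frac T{c^2r}\Big)\le\gamma_{\rm all}(T)\le\gamma_{\rm fix}\Big(\frac{c^2T}r\Big).$$

*Proof.* The lower bounds are (10) and Proposition 2. The upper bound in item 1 is Proposition 4 with $b=1/(cT_2)$. The upper bound in item 2 is Proposition 3 with $b=1/(crT_2)$ and $W=b^r/g$, for which (12) follows from (6). In both cases $b\ge n\omega_0/r$. Chaining the two items gives the last display. ∎

**Remark 2.** Proposition 3 uses $H=-CL$, which is the predictor of [2]. In the range of Theorem 1, a free $H$, additional linear states, other constant resets and better Lyapunov functions are thus together worth at most an absolute factor in $T_2$.

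The limit on possible improvement extends to several outputs.

**Theorem 2.** *There is a constant $c'$, depending only on $n_y$, with the following property. For every plant satisfying Assumption 1 there is $T^\star>0$ such that*

$$\gamma_{\rm lmi}\big(T_2/(c'r)\big)\le\gamma_{\rm all}(T_2)\qquad\text{whenever }0<T_1\le T_2\le T^\star.$$

*Proof.* Let $U_j=\{u:u^{\sf T}CA^kN=0\text{ for }0\le k<j-1\}$, so that $U_1=\mathbb R^{n_y}$ and $U_{r+1}=\{0\}$. On $U_j$, the map $u\mapsto u^{\sf T}CA^{j-1}N$ has kernel $U_{j+1}$. We can therefore choose output coordinates in which

$$G_i(s)=s^{-r_i}\big(M_i+O(1/s)\big),\qquad 1\le r_i\le r,$$

and the rows $M_i$ with equal $r_i$ are orthonormal. This changes neither curve.

Let $d\le n_y$ be the number of distinct $r_i$. In Proposition 1, take $m_l=(4\,n_y!)^l$ and put $x_l=\nu_l/\Omega$. Then $x_{l+1}/x_l\ge2\,n_y!$.

Consider the $d\times d$ matrix $Z=(x_l^{-j})$, with rows indexed by the distinct values $j$ of $r_i$. The term of $\det Z$ of largest modulus pairs large $j$ with small $x_l$. Any other term grows by a factor of at least $2\,n_y!$ under a suitable transposition. Hence $|\det Z|$ is at least half the largest modulus, and Cramer's rule gives $|(Z^{-1})_{lj}|\le2\,n_y!\,x_l^j$.

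Set $b=k_0\Omega$ and $W=\operatorname{diag}(b^{r_i})$. As $T_2\to0$, row $i$ of $WG(\mathrm i\nu_l)$ converges to $(k_0/(\mathrm ix_l))^{r_i}M_i$, uniformly in $\omega/\Omega$. The limit of $[WG(\mathrm i\nu_1)\ \cdots\ WG(\mathrm i\nu_d)]$ has the right inverse

$$\varphi\mapsto(u_l)_l,\qquad u_l=\sum_i(Z^{-1})_{l,r_i}(\mathrm i/k_0)^{r_i}\varphi_iM_i^{\sf T}.$$

Its norm is at most $1/2$ for some $k_0$ depending only on $n_y$. Thus (8) holds for small $T_2$, and (5) holds for every achieved gain.

Enlarge $\omega_0$ so that (12) holds, and take $T_2$ small enough that $b\ge n\omega_0$. Proposition 3 then certifies every gain above $\gamma_{\rm all}(T_2)$ for intervals up to $1/(148n_yrb)$. This proves the claim with $c'=592\pi n_yk_0$. ∎

## VI. Examples

**Example 1.** Let $y^{(r)}=w$ and $C_p=C$. Every $\omega_0>0$ satisfies (6), so Theorem 1 applies to all $T_2$. Clearly $\Gamma(T)\le T^r$, and the outputs $e^{st}$ with $s\downarrow0$ give equality. For $T_1\le T_2/2$ we obtain

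$$(rT_2/c)^r\le\gamma_{\rm fix}\le\gamma_{\rm lmi}\le(crT_2)^r,\qquad(T_2/c)^r\le\gamma_{\rm all}\le rT_2^r.$$

The last bound follows from (18), by extrapolating the latest $r$ samples. Assigning the value zero to the fictitious nodes affects only $\alpha$.

Thus the optimal gain is smaller by a factor $(\Theta(r))^r$ than anything fixed gains can achieve. The irregularity of the sampling is responsible: if $T_1=T_2$, the extrapolator itself has fixed gains.

**Example 2.** Some restriction on $T_2$ is necessary in Theorem 1. The oscillator of [1, Example 1] has the free output $\sin2t$, which is invisible under sampling with period $\pi/2$. Hence $\gamma_{\rm all}(\pi/2)=\infty$, although $\Gamma$ is finite everywhere.

## VII. Conclusion

For single-output linear plants satisfying Assumption 1, under fast sampling with $T_1\le T_2/2$, the design of [1] is optimal among fixed-gain observers up to an absolute factor in $T_2$. The remaining room for improvement is of order $r$, and gains computed from past sampling times attain it.

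The constants are large, so these results describe scaling and do not quantify the benefit for a given low-order plant. The lower bounds also apply to designs for Lipschitz plants that must work for every nonlinearity with a given constant, since zero is such a nonlinearity. We have not proved matching upper bounds in that case.

## Appendix

**Lemma 2.** *Let $n_y=1$, $r\ge26$, $\lambda=1/(rh)\ge\omega_0$ and $W=(250/(rh))^r/g$. There are $\xi_1,\xi_2\in\mathcal T$ satisfying (11), with $|z_j(t)|\le\kappa e^{\lambda t}$ and $y_j(-kh)=\delta_{jk}$ for $j,k\in\{1,2\}$.*

*Proof.* Define the entire functions

$$\psi(t)=e^{2t/r}\Big(\frac{\sinh2\sqrt t}{2\sqrt t}\Big)^4,\qquad f_1(t)=(t+2)\psi(t+1),\qquad f_2(t)=-(t+1)\psi(t+2).$$

Then $f_j(-k)=\delta_{jk}$ for $k=1,2$. Since $|\psi(t)|\le1/(16t^2)$ for $t<0$,

$$\sum_j\sum_{k\ge3}f_j(-k)^2\le\frac1{256}\sum_{k\ge3}\Big(\frac1{(k-1)^2}+\frac4{(k-2)^2}\Big)<\frac18.\tag{20}$$

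Let $t\le0$ and $|s-t|=r^2/16$. The point $x=s+j$ lies within $r^2/16+2\le(r+1)^2/16$ of $(-\infty,0]$. Hence

$$(\operatorname{Re}\sqrt x)^2=\tfrac12(|x|+\operatorname{Re}x)\le(r+1)^2/16.$$

Using $|\sinh u/u|\le e^{|\operatorname{Re}u|}$, we find

$$|f_j(s)|\le(|t|+r^2)\,e^{2t/r+r/8+4/r+2r+2}\le(|t|+r^2)\,e^{2t/r+9r/4}.$$

Cauchy's estimate and $r!\le(r/2)^r$ give $|f_j^{(r)}(t)|\le(76/r)^r(|t|+r^2)e^{2t/r}$. Therefore

$$\|e^{-t/r}f_j^{(r)}\|\le r^3(76/r)^r\le\tfrac18(250/r)^r.$$

Put $y_j(t)=f_j(t/h)$. By the same Cauchy argument, $y_j$ and all its derivatives lie in $e^{\lambda t}\mathcal L_2(-\infty,0)$.

Let $u_0=(CA^{r-1}N)^{\sf T}/g$ and $E(s)=s^rG(s)u_0$. By (6), the proper rational function $1/E$ is bounded by $2/g$ on $\operatorname{Re}s\ge\lambda$. It therefore defines a causal filter of norm at most $2/g$ on this weighted space. Let $w_j$ be $u_0$ times its response to $y_j^{(r)}$. Then

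$$\|w_j\|\le\|e^{-\lambda t}w_j\|\le\frac2gh^{1/2-r}\|e^{-t/r}f_j^{(r)}\|\le\tfrac14\sqrt h\,W.$$

Since $\lambda$ exceeds the spectral radius of $A$, the state $z_j(t)=\int_{-\infty}^te^{A(t-s)}Nw_j(s)\,ds$ is $O(e^{\lambda t})$. Its output is $y_j$. Combining the last display with (20) gives (11). ∎

The next lemma is a Markov inequality for exponential sums. Its first bound, and the use of an orthonormal basis that makes differentiation triangular, follow the Müntz–Legendre approach of [15].

**Lemma 3.** *Let the roots $\lambda_i$ of a polynomial $\chi$ satisfy $\operatorname{Re}\lambda_i>0$ and $|\lambda_i|\le\beta$, and put $\Sigma=\sum_i\operatorname{Re}\lambda_i$. Every solution of $\chi(d/dt)f=0$ satisfies*

$$\|\dot f\|\le(\beta+2\Sigma)\|f\|,\qquad\|f^{(k)}\|\le(2\beta)^ke^{4\Sigma/\beta}\|f\|\quad(k\ge1).$$

*Proof.* Choose an orthonormal basis $(e_i)$ of the complex solution space in which $D=d/dt$ is upper triangular, with diagonal $(\lambda_i)$. Integration by parts gives

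$$\langle De_j,e_i\rangle+\langle e_j,De_i\rangle=e_j(0)\overline{e_i(0)}.$$

With $l_i=|e_i(0)|$, it follows that $\sum_il_i^2=2\Sigma$ and $|D_{ij}|=l_il_j$ for $i<j$.

Let $U$ be the strictly upper triangular matrix with entries $l_il_j$. Then $D$ is dominated entrywise by $\beta I+U$. Summing over increasing chains of indices gives $(U^m)_{ij}\le l_il_j(2\Sigma)^{m-1}/(m-1)!$, so

$$|U^m|\le\frac{(2\Sigma)^m}{(m-1)!}\le\frac{(4\Sigma)^m}{m!}.$$

The case $m=1$ proves the first bound. The second follows from

$$|D^k|\le\sum_{m=0}^k\binom km\beta^{k-m}\frac{(4\Sigma)^m}{m!}\le(2\beta)^ke^{4\Sigma/\beta}.\qquad∎$$
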